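# A Phase Transition in Overparameterized Linear CATE Prediction with Unknown Propensity Score and Unknown Exponential-Plus-Flat Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimax prediction of the conditional average treatment effect (CATE) in linear models whose dimension $p$ far exceeds the sample size $n$. Kato and Imaizumi (2022) give fast rates for an interpolating learner that is told the propensity score. We determine how much of this speed any method can keep when neither the propensity score nor the covariance is given.

We work in their finite-dimensional benign family. The covariates are sub-Gaussian with covariance eigenvalues $\epsilon+\gamma_k$, where $\gamma_k$ is known to equal $e^{-k/\tau}$ only up to a sufficiently large constant factor. We assume strict overlap, a common unknown noise law in the two arms, a CATE coefficient of bounded norm, and outcomes of bounded variance. For $\epsilon p=n^{o(1)}$ and $p=n\exp\big((\rho+o(1))\sqrt{2\log n/\tau}\big)$, the minimax excess risk is $n^{-(1-\rho)^2+o(1)}$ if $\rho\le1$. It is of exact order $1/\log n$ if $\rho>1$, and in all larger dimensions. At any finite $\rho$, knowing either the propensity score or the covariance gives risk at most $n^{-1+o(1)}$. The lower bound hides the confounding in a chain of about $\sqrt{\log n}$ weak factors and is proved by information percolation.

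## 1 Introduction

Predicting individual treatment effects from observational data requires adjusting for the way treatment was assigned. Large models make the adjustment more plausible, but they also contain parameters that the data cannot determine. It is therefore important to know which guarantees survive overparameterization.

Kato and Imaizumi (2022) approach this question through benign overfitting (Bartlett et al., 2020). Their main positive result concerns the inverse probability weight (IPW) learner, which interpolates outcomes reweighted by the true propensity score. Its stated risk bound has two attractive features. It involves the norm of the CATE coefficient rather than the norms of the two outcome regressions. It also decays polynomially when the spectrum consists of exponentially decaying spikes above a long flat floor. The authors point to the need for the true propensity score as an obstacle to using doubly robust methods in this regime.

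In this study, we show that no method can remove this obstacle, and we find the dimension at which it destroys every polynomial rate. We consider sub-Gaussian covariates with unknown covariance and eigenvalues $\epsilon+\Theta(e^{-k/\tau})$, where the constant in $\Theta$ is sufficiently large. The outcome regressions are bounded in variance but not in Euclidean norm. Overlap is strict, and the two arms share an unknown noise law. Write

$$p=n\exp\Big(\rho_n\sqrt{2\log n/\tau}\Big).$$

When $p/n\to\infty$, $\epsilon p=n^{o(1)}$ and $\rho_n\to\rho\in[0,\infty]$, we obtain the following risks.

| Given to the learner | Minimax excess risk |
|---|---|
| Propensity score | at most $n^{-1+o(1)}$ |
| Covariance | at most $n^{o(1)}p/n^2$ |
| Neither, $\rho\le1$ | equal to $n^{-(1-\rho)^2+o(1)}$ |
| Neither, $\rho>1$ | of exact order $1/\log n$ |

The last two rows are our contribution. The first two follow from standard estimators and serve as benchmarks. At $p=n^{1.01}$, for example, the propensity score gives $n^{-1+o(1)}$ and the covariance gives $n^{-0.99+o(1)}$. With neither, the best possible risk is of order $1/\log n$.

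**Related work.** The value of a known propensity score in large models goes back to Robins and Ritov (1997). Minimax CATE rates over smoothness classes are due to Kennedy et al. (2024) and Liu and Neykov (2026). Celentano and Wainwright (2023) and Chen et al. (2024) estimate population means and average effects with dense nuisances when $p$ is proportional to $n$. For $p>n$ they rely on a known or estimable covariance.

The closest work concerns regression functionals under unknown covariance. Verzelen and Gassiat (2018) show that explained variance cannot be estimated consistently when $p\gg n^{1+\varsigma}$ and the allowed condition number is large enough. Kong and Valiant (2018) relate the sample complexity at a fixed accuracy to polynomial approximation. Lu (2026) studies optimal rates for a linear functional in the proportional regime under a bounded condition number. These results do not cover a prescribed benign spectrum, or a binary treatment subject to overlap. We know of no earlier minimax lower bound for the model considered here.

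We borrow several tools. The link between unknown covariance and moment problems comes from Verzelen and Gassiat (2018) and Kong and Valiant (2018), and our polynomial upper bound builds on the latter's moment method. Our factor chain is modeled on the Jacobi matrix of an indeterminate moment problem (Akhiezer, 1965). Information percolation is due to Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). We partial out covariates as in Robinson (1988). Our logarithmic upper bound is related to identification at infinity (Chamberlain, 1986) and to the observation that strict overlap restricts the data distribution (D'Amour et al., 2021).

**Notation.** The eigenvalues of a symmetric matrix $\Sigma$ are $\mu_1(\Sigma)\ge\mu_2(\Sigma)\ge\cdots$. We write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $u_+=\max\{u,0\}$. Positive constants $c,C$ may change between lines and depend only on the fixed parameters $\tau,A,\varphi,\sigma_x$ of Section 2. All statements are for sufficiently large $n$, and all $o(\cdot)$ terms are uniform over the model.

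## 2 Setting: Linear Regression and Minimax Prediction for CATE

### 2.1 Linear Model and Excess Risk

We observe $n$ independent copies of $(x,d,y)$, where $x\in\mathbb R^p$, $d\in\{0,1\}$ and $y=y_d$. The potential outcomes are

$$y_a=x^\top\theta_a^*+\nu_a,\qquad a\in\{0,1\}.$$

The CATE is $x^\top\theta^*$ with $\theta^*=\theta_1^*-\theta_0^*$. Put $\Sigma=\mathbb E[xx^\top]$, $\pi(x)=\mathbb P(d=1\mid x)$ and $s=2d-1$. The excess risk for predicting $y_1-y_0$ is

$$R(\theta)=\|\theta-\theta^*\|_\Sigma^2 .$$

### 2.2 Assumptions

Fix $\tau>0$, $\varphi\in(0,1/2)$, $\sigma_x\ge1$ and $A\ge A_0$, where

$$\omega=e^{-1/(4\tau)},\qquad A_0=\omega^{-2}(1-\omega)^{-2}\ge16 .$$

**Assumption 2.1 (Basic).**

1. $x$ is centered, and $\mathbb E\exp(v^\top x)\le\exp(\sigma_x^2\|v\|_\Sigma^2/2)$ for all $v$.
2. $\nu_0,\nu_1$ are i.i.d. and independent of $(x,d)$. They are centered, have variance at least $1/2$, and satisfy $\mathbb Ee^{t\nu_a}\le e^{t^2/2}$ for all $t$.
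3. $\|\theta^*\|\le1$, and $\|\theta_a^*\|_\Sigma\le1$ for $a=0,1$.

The second condition implies unconfoundedness. The third bounds the norm of the CATE coefficient and the size of the outcomes, which are the quantities on which an IPW analysis depends.

**Assumption 2.2 (Overlap).** $\varphi<\pi(x)<1-\varphi$ for all $x$.

**Assumption 2.3 (Benign covariance).** For $1\le k\le p$, we have $\mu_k(\Sigma)=\epsilon+\gamma_k$ with $A^{-1}e^{-k/\tau}\le\gamma_k\le Ae^{-k/\tau}$.

This is case (b) of the benign covariances of Kato and Imaizumi (2022). The sequences $p=p_n$ and $\epsilon=\epsilon_n$ always lie in their benign range:

$$p/n\to\infty,\qquad \epsilon p=o(n),\qquad \log\big(n/(\epsilon p)\big)=o(n).\tag{1}$$

**Definition 2.4 (Minimax excess risk).** Let $\mathcal P_n$ be the set of distributions satisfying Assumptions 2.1–2.3, and let

$$\mathcal R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P_n}\mathbb E_PR(\hat\theta).$$

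The estimator may depend on $n,p,\epsilon$ and the fixed parameters. It need not interpolate.

Throughout, we use

$$\ell=\sqrt{\frac{\log n}{2\tau}},\qquad \rho_n=\frac{\log(p/n)}{2\ell},\qquad \bar t_k=\frac{e^{-k/\tau}}{\epsilon}.$$

Thus $\bar t_k$ is the nominal size of the $k$th spike relative to the floor.

## 3 A Hard Instance with Hidden Factors

### 3.1 Construction

Let $J=\lceil\tau\ell\rceil+1$. Let $t_1$ be the largest $\bar t_k$, $k\in\mathbb Z$, that does not exceed

$$\min\Big\{1,\ \frac{\sqrt{p/n}}{\log n}\,e^{-(J-1)/\tau}\Big\},$$

and put $t_j=t_1e^{(j-1)/\tau}$ for $j\le J$. These are $J$ consecutive nominal spikes, with $t_1\le1$ and $t_J\le\sqrt{p/n}/\log n$.

Let $m=\lfloor p/(2J)\rfloor$, and split $\mathbb R^{Jm}$ into $J$ blocks of size $m$. The vector $u_j$ has independent uniform entries $\pm m^{-1/2}$ in block $j$ and zeros elsewhere. The matrix $U=[u_1,\dots,u_J]$ has orthonormal columns and is drawn once for the whole sample. Set

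$$c_\varphi=\frac12\log\frac{1-\varphi}{\varphi},\qquad \kappa=\frac{c_\varphi}{4\sqrt{\log n}}.$$

For each observation, independently draw uniform signs $h,w$, standard normal variables $\tilde g_0,g_1,\dots,g_J$, and $Z\sim N(0,I_{Jm})$. Put $g_0=\kappa w+\tilde g_0$. Under hypothesis $H\in\{0,1\}$, define

$$r_j=\sqrt{t_j}\,(\omega g_{j-1}+g_j)\quad(j<J),\qquad r_J=\sqrt{t_J}\,(\omega g_{J-1}+Hg_J),$$

and set

$$X=Ur+Z,\qquad x=\big(\sqrt{\epsilon+e^{-1/\tau}}\,h,\ \sqrt\epsilon\,X,\ x_{\rm rest}\big),\qquad s=hw,\qquad y=g_0 .\tag{2}$$

Here $x_{\rm rest}$ consists of further independent $N(0,\epsilon+e^{-k/\tau})$ coordinates, one for each $2\le k\le p-Jm+J$ with $\bar t_k\notin\{t_1,\dots,t_J\}$.

Write $\tilde P_{H,U}$ for the law in (2), and let $\sigma_H^2=\operatorname{Var}(g_0\mid X,w,U)$. This is a constant that does not depend on $U$.

### 3.2 Properties

The first lemma says that the construction belongs to the model after a negligible modification.

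**Lemma 3.1 (Membership).** For every $(H,U)$ there is $P_{H,U}\in\mathcal P_n$ whose $n$-sample law is within total variation $o(1)$ of $\tilde P_{H,U}^{\otimes n}$. Under $P_{H,U}$, the first coordinate of $x$ is as in (2) and is independent of the other coordinates, and the CATE equals $2\kappa\sigma_H^2h$.

The hypotheses differ only at the far end of the chain $g_0,u_1,g_1,\dots,u_J,g_J$. In the population, this difference reaches $g_0$ with only a constant total loss across the spikes larger than one.

**Lemma 3.2 (Separation).** With $M=\log(1/t_1)$,

$$\sigma_1^2-\sigma_0^2\ \ge\ (1-\omega^2)\prod_{j=1}^J\Big(1+\frac{A_0}{t_j}\Big)^{-2}\ \ge\ c\exp(-\tau M^2-CM).$$

In a sample, by contrast, information is lost at every spike smaller than $\sqrt{p/n}$.

**Lemma 3.3 (Indistinguishability).** The total variation distance between $\mathbb E_U\tilde P_{0,U}^{\otimes n}$ and $\mathbb E_U\tilde P_{1,U}^{\otimes n}$ tends to zero.

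## 4 Excess Risk Lower Bound

### 4.1 Lower Bound

**Theorem 4.1 (Lower bound for all learners).** Throughout the benign range (1),

$$\mathcal R_n\ \ge\ \frac{c}{\log n}\exp\big(-2\tau M_n^2-CM_n\big),\qquad M_n=\big((1-\rho_n)\ell+\log\log n\big)_+ .$$

In particular, $\mathcal R_n\ge n^{-(1-\rho)^2-o(1)}$ if $\rho_n\to\rho\le1$, and $\mathcal R_n\ge c/\log n$ if $\liminf\rho_n>1$.

The threshold has a simple explanation. Spikes between $1$ and $\sqrt{p/n}$ transmit confounding but are too weak to be located. There are about $\frac\tau2\log(p/n)=\rho_n\tau\ell$ of them, and hiding the end of the chain takes about $\tau\ell$ links. If $\rho_n<1$, the chain must also use spikes smaller than one, and each of these weakens the separation.

### 4.2 Difference from Kato and Imaizumi (2022)

For $\epsilon=1/p$, Kato and Imaizumi state the rate $(\log n)/n+n/p$ for the IPW-learner. This is polynomially small whenever $p\ge n^{1+\varsigma}$ for a fixed $\varsigma>0$. Theorem 4.1 shows that no polynomial rate holds uniformly over $\mathcal P_n$ in this range once the propensity score is withheld.

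Their negative conclusion about the T-learner rests on a non-vanishing term in an upper bound for that estimator. Theorem 4.1 is a lower bound and covers every estimator. Our proofs do not use their theorems.

## 5 Excess Risk Upper Bounds and the Phase Transition

We now show that Theorem 4.1 is sharp. In this section we assume

$$p/n\to\infty,\qquad |\log(\epsilon p)|=o(\log n),\tag{3}$$

which implies (1) and includes the normalization $\epsilon=1/p$.

**Theorem 5.1 (Upper bound below the threshold).** Under (3), if $\rho_n\to\rho<1$, then $\mathcal R_n\le n^{-(1-\rho)^2+o(1)}$.

The estimator reduces the CATE to $O(\log n)$ features and partials out the covariates. It obtains the required residual variances by fitting a spectrum to moments computed from stochastic gradient iterates.

**Theorem 5.2 (Upper bound in every dimension).** Under (3), $\mathcal R_n\le C/\log n$.

This estimator uses only overlap and tails. Subtracting a wrong CATE shifts the residuals of the two arms in opposite directions. If the shifted residuals still overlap, their tails must be too heavy to be sub-Gaussian.

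Combining the three theorems gives our main result.

**Corollary 5.3 (Phase transition).** Under (3), if $\rho_n\to\rho\in[0,\infty]$, then

$$\mathcal R_n=n^{-(1-\rho)^2+o(1)}\quad\text{for }\rho\le1,\qquad\quad \frac c{\log n}\le\mathcal R_n\le\frac C{\log n}\quad\text{for }\rho>1.$$

The transition requires both the propensity score and the covariance to be unknown.

**Proposition 5.4 (Benchmarks).** Under (3), the minimax risk over $\mathcal P_n$ is at most $n^{-1+o(1)}$ if the estimator is given $\pi$. It is at most $n^{o(1)}p/n^2$ if the estimator is given $\Sigma$.

## 6 Discussion

### 6.1 Application to Doubly Robust Estimators

A doubly robust learner or R-learner whose nuisances are fitted to the sample is an estimator in the sense of Definition 2.4. Above the threshold, no regularization or cross-fitting scheme makes its worst-case risk $o(1/\log n)$. The difficulty does not come from a complicated assignment rule. In the hard instance the propensity score is a clipped logistic function of a product of two linear forms, and the CATE depends on one known coordinate.

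### 6.2 Scope of the Results

The lower bound uses four freedoms of the model:

- the Euclidean norms $\|\theta_a^*\|$ are unrestricted;
- the noise variance is unknown;
- the spikes are specified only up to the factor $A$;
- the covariates may be non-Gaussian, here through the two signs $h$ and $w$.

We make no lower-bound claim for subclasses that remove one of these. Among the upper bounds, only Theorem 5.2 needs the two noise laws to be equal. The estimators establish sharpness, and we do not claim that they are computationally efficient. At $\rho=1$ we determine the exponent but not the exact order.

## 7 Conclusion

We determined the minimax exponent of linear CATE prediction over the class $\mathcal P_n$, with unknown propensity score and covariance, when $\epsilon p=n^{o(1)}$. The exponent falls quadratically from one to zero as $p/n$ grows to $\exp\sqrt{2\log n/\tau}$, and beyond this threshold the risk is of order $1/\log n$. Over this class, polynomial rates under polynomial overparameterization therefore require information beyond the sample.

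## Appendix A. Auxiliary Results

**Proposition A.1** (from Koltchinskii and Lounici, 2017, Theorem 9). Let $\hat\Omega$ be the empirical second moment of $N$ i.i.d. vectors that satisfy Assumption 2.1(1) with covariance $\Omega\preceq I$. For $t\ge1$, with probability at least $1-e^{-t}$,

$$\|\hat\Omega-\Omega\|\le C\Big(\sqrt{(\operatorname{tr}\Omega+t)/N}+(\operatorname{tr}\Omega+t)/N\Big).$$

**Proposition A.2** (Vapnik–Chervonenkis inequality; Devroye et al., 1996, Chapters 12–13). For a class of sets of VC dimension $v$ and the empirical measure $P_N$ of $N$ i.i.d. observations,

$$\mathbb P\big(\sup|P_N-P|>t\big)\le8(N+1)^ve^{-Nt^2/32}.$$

The next statement is a special case of the channel comparison of Polyanskiy and Wu (2020, Theorem 3). We include its short proof.

**Proposition A.3.** Let $H$ be a bit and $(b_e)$ a finite family of signs, with any joint law. Let $Y_e=a_eb_e+Z_e$, where the $a_e$ are deterministic and the $Z_e$ are independent standard normal noises. Let $\tilde Y_e$ reveal $b_e$ with probability $\min\{1,a_e^2\}$, independently, and be erased otherwise. Then the mutual informations satisfy $I(H;Y)\le I(H;\tilde Y)$.

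*Proof.* Consider one channel, with output densities $p_\pm$. Let $F(q)$ be its mutual information when $\mathbb P(b=1)=q$, and let $h_2$ be the binary entropy. By Cauchy–Schwarz,

$$-q(1-q)F''(q)=q(1-q)\int\frac{(p_+-p_-)^2}{qp_++(1-q)p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2=2(1-e^{-a^2/2})\le a^2 .$$

Hence $a^2h_2-F$ is concave. Jensen's inequality and data processing then give $I(V;Y)\le\min\{1,a^2\}I(V;b)=I(V;\tilde Y)$ for every Markov chain $V\to b\to Y$. Apply this conditionally on the other outputs, and use the chain rule to replace the channels one at a time. ∎

## Appendix B. Proof of Lemma 3.1

**Indices.** By (1), $\bar t_1\gg p/n\ge t_J$, so the indices of $t_1,\dots,t_J$ among the $\bar t_k$ are at least $2$. They are at most $\tau\log(1/(\epsilon t_1))=o(p)$. Since $Jm\le p/2$, the vector $x$ in (2) has exactly $p$ coordinates.

**Spectrum.** Let $D=\operatorname{diag}(t_j)$ and $C_H=\operatorname{Cov}(r\mid w)$. For $H=1$,

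$$r=D^{1/2}B(g_0,\dots,g_J)^\top,\qquad B=[0,I_J]+\omega[I_J,0].$$

For $H=0$, let $E$ be the $J\times J$ matrix with ones on the superdiagonal. Since $D^{1/2}E=\omega^2ED^{1/2}$,

$$r=D^{1/2}(\omega I+E)(g_0,\dots,g_{J-1})^\top=\omega(I+\omega E)D^{1/2}(g_0,\dots,g_{J-1})^\top .$$

The singular values of $B$ and of $I+\omega E$ lie in $[1-\omega,1+\omega]$. Therefore, for both hypotheses,

$$\text{the $j$th smallest eigenvalue of $C_H$ lies in }[t_j/A_0,\ 4t_j].\tag{4}$$

Also $C_H\preceq\operatorname{Cov}(r)\preceq(1+\kappa^2)C_H$. So $\operatorname{Cov}(X)=I+U\operatorname{Cov}(r)U^\top$ has $J$ spikes, each within a factor $A_0$ of its nominal value.

Its other $Jm-J$ eigenvalues equal one. To correct them, add to $X$ an independent centered Gaussian vector in $\operatorname{range}(U)^\perp$ with covariance eigenvalues $\bar t_k$, $p-Jm+J<k\le p$. The Kullback–Leibler divergence between the two $n$-sample laws is at most $n\sum_{k>p/2}\bar t_k^2$. This is $o(1)$ because $\log(1/\epsilon)=o(p)$.

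The eigenvalues of $\Sigma$ now satisfy Assumption 2.3 in some order, and hence in decreasing order. Since $x$ is a linear function of independent signs and Gaussians, Assumption 2.1(1) holds with $\sigma_x=1$.

**Outcome model.** Fix $U$. Let $V=\operatorname{Cov}(X\mid w)$, $b=\operatorname{Cov}(X,g_0\mid w)$ and $\beta=V^{-1}b$. Then $\sigma_H^2=1-b^\top\beta$. The added noise changes neither $\beta$ nor $\sigma_H^2$.

Since $X\mid w\sim N(\kappa wb,V)$ and $w=sh$, Gaussian conditioning gives

$$y\mid x,s\ \sim\ N\big(\beta^\top X+\kappa\sigma_H^2sh,\ \sigma_H^2\big),\qquad \log\frac{\mathbb P(s=1\mid x)}{\mathbb P(s=-1\mid x)}=2\kappa h\,\beta^\top X .$$

Conditioning further on $g_1,\dots,g_J$ shows that $\sigma_H^2\ge(1+\omega^2t_1)^{-1}\ge1/2$. Define

$$y_a=\beta^\top X+(2a-1)\kappa\sigma_H^2h+\nu_a,\qquad \nu_a\sim N(0,\sigma_H^2),$$

with independent noises. We have $\beta^\top X\mid w\sim N(\kappa w(1-\sigma_H^2),1-\sigma_H^2)$. Hence $\|\theta_a^*\|_\Sigma^2\le1/2+\kappa^2\le1$. Also $\|\theta^*\|\le C\kappa\le1$.

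**Overlap.** Keep the law of $(x,y_0,y_1)$, and clip the log-odds to $[-c_\varphi,c_\varphi]$. Assumption 2.2 then holds. Clipping matters only when $|\beta^\top X|>2\sqrt{\log n}$. This event has probability at most $2n^{-2}$, because $\beta^\top X$ is $1$-sub-Gaussian. The $n$-sample law therefore changes by at most $2/n$ in total variation. ∎

## Appendix C. Proof of Lemma 3.2

Given $U$ and $w$, the statistic $U^\top X=r+N(0,I_J)$ is sufficient for the factors. Under $H=1$, the posterior precision of $(g_0,\dots,g_J)$ is $K_1=I+B^\top DB$. This matrix is tridiagonal with off-diagonal entries $\omega t_j$. Under $H=0$, the posterior precision $K_0$ of $(g_0,\dots,g_{J-1})$ is the leading $J\times J$ block of $K_1$.

Block inversion and the cofactor formula give

$$\sigma_1^2-\sigma_0^2=(K_1^{-1})_{00}-(K_0^{-1})_{00}=\frac{(K_1^{-1})_{0J}^2}{(K_1^{-1})_{JJ}}=\frac{\prod_j(\omega t_j)^2}{\det K_0\,\det K_1}.$$

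By Sylvester's identity and (4),

$$\det K_H=\det(I+C_H)\le\det C_H\prod_j(1+A_0/t_j).$$

Moreover, $\det C_0=\omega^{2J}\prod_jt_j$ and $\det C_1=\det(BB^\top)\prod_jt_j$, where $\det(BB^\top)=\sum_{i=0}^J\omega^{2i}\le(1-\omega^2)^{-1}$. This proves the first inequality. The second follows from

$$\sum_j\log(1+A_0/t_j)\le\sum_{i\ge0}(M-i/\tau)_++C(M+1)\le\tau M^2/2+C(M+1).\qquad∎$$

## Appendix D. Proof of Lemma 3.3

Let $H$ be uniform, and index observations by $i$. Condition on all $h_i,w_i,g_{i0},x_{i,\rm rest}$ and on all magnitudes $|g_{ij}|$. These variables are independent of $H$, and the remaining data are the $X_i$.

**The graph.** Create a *sample vertex* $(i,j)$ for $i\le n$ and $0\le j\le J$, carrying the sign of $g_{ij}$. Create a *feature vertex* $[l,j]$ for $l\le m$ and $1\le j\le J$, carrying the sign of the $l$th nonzero entry of $u_j$. Call the vertices $(i,0)$ *roots*. Their signs are known, and all other signs are independent and uniform.

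Write $H=(1+\tilde H)/2$ with $\tilde H=\pm1$. Apart from its noise, the entry of $X_i$ at $[l,j]$ is a sum of two terms if $j<J$, and of three terms if $j=J$. Each term is a known number times the product of the signs at $[l,j]$ and at $(i,j')$, where $j'\in\{j-1,j\}$. Represent each term by an edge between these two vertices.

For $j'=j=J$ there are two parallel edges. One of them carries the extra factor $\tilde H$, and we call it *marked*. The $2J+1$ layers of vertices are arranged in a path.

The data can be simulated from separate observations of the terms, each with independent $N(0,1/3)$ noise. By Proposition A.3, it suffices to consider the experiment in which each edge is independently *open* and then reveals its signed product. The opening probabilities of the edges between $(i,j')$ and $[l,j]$ sum to at most $3t_jg_{ij'}^2/m$.

**When nothing is revealed.** Suppose that the open edges form a forest, and that no open path between two roots visits sample layer $J$. Choose a base vertex in each tree, taking a root if the tree has one.

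Flip $\tilde H$, and flip the sign of every vertex whose path to its base contains an odd number of marked edges. No root is flipped, and no revealed product changes. This measure-preserving bijection shows that the observations are independent of $H$. So the mutual information between $H$ and the data is at most $\log2$ times the probability that an open cycle or such a path exists.

**Counting.** We now average over the conditioned variables. The $g_{ij}$ are independent, with $\mathbb Eg_{ij}^2\le10$ and $\mathbb Eg_{ij}^4\le10$. Put

$$q_j=\frac{360\,nt_j^2}{m}=q_Je^{-2(J-j)/\tau},\qquad q_J\le\frac{1440J}{\log^2n}.$$

In the expected number of open simple paths or cycles with a given sequence of layers, a feature vertex in layer $j$ contributes a factor at most $m(3t_j/m)^2$. A sample vertex contributes at most $10n$. From a given starting layer there are at most $4^k$ sequences of layers with $2k$ steps.

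Thus the expected number of open cycles, including pairs of parallel edges, is at most

$$J\sum_{k\ge1}q_J^k=O(1/\log n).$$

A path between two roots through sample layer $J$ visits every feature layer at least twice. It has $k\ge2J$ feature vertices and $k+1$ sample vertices. The expected number of such open paths is at most

$$10n\prod_{j=1}^Jq_j^2\sum_{k\ge2J}q_J^{k-2J}\le20n\,q_J^{2J}e^{-2J(J-1)/\tau}\le20\,q_J^{2J}=o(1).$$

Here we used $2J(J-1)/\tau\ge2\tau\ell^2=\log n$. The mutual information tends to zero, and Pinsker's inequality completes the proof. ∎

## Appendix E. Proof of Theorem 4.1

Under $P_{H,U}$, the first coordinate of $x$ is uncorrelated with the others. Writing $\hat\theta^{(1)}$ for the first coordinate of an estimator, we have

$$R(\hat\theta)\ge\big(\sqrt{\epsilon+e^{-1/\tau}}\,\hat\theta^{(1)}-2\kappa\sigma_H^2\big)^2.$$

Test $H$ by choosing the nearer of the two values $2\kappa\sigma_H^2$. By Lemmas 3.1 and 3.3, this test errs with average probability at least $1/2-o(1)$. Hence

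$$\mathcal R_n\ge(1/2-o(1))\,\kappa^2(\sigma_1^2-\sigma_0^2)^2 .$$

The definition of $t_1$ gives $0\le M\le M_n+2/\tau$, so Lemma 3.2 proves the bound. The two special cases follow from $2\tau\ell^2=\log n$. ∎

## Appendix F. Reduction to Few Features

Assume (3), and put

$$S=\Sigma/\epsilon,\qquad \Lambda=\frac pn\exp\big((\log n)^{3/4}\big),\qquad \xi=\exp\big(-\tfrac13(\log n)^{3/4}\big).$$

Then $\epsilon\Lambda=n^{-1+o(1)}$. Let $\hat S$ be the empirical second moment of $x/\sqrt\epsilon$ on the first half of the sample.

We have $\operatorname{tr}\big(S(S+\Lambda I)^{-1}\big)\le p/\Lambda+C\log n$. Apply Proposition A.1 to $(S+\Lambda I)^{-1/2}x/\sqrt\epsilon$. With probability at least $1-n^{-2}$,

$$(1-\xi)(S+\Lambda I)\preceq\hat S+\Lambda I\preceq(1+\xi)(S+\Lambda I).\tag{5}$$

All our estimators have norm at most one, so the failure of (5) costs $O(n^{-2})$ in risk. From now on we condition on a first half satisfying (5), and use only the second half.

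Let the columns of $F$ be the eigenvectors of $\hat S$ with eigenvalue above $\Lambda$, scaled so that $\epsilon F^\top\hat SF=I$. Let $\Pi$ be the orthogonal projection onto their span, and let $f=F^\top x$.

For $v$ in this span, (5) gives $|v^\top(\hat S-S)v|\le4\xi\,v^\top\hat Sv$. In particular $v^\top Sv\ge\Lambda\|v\|^2/2$. Since $S$ has $O(\log n)$ eigenvalues above $\Lambda/2$,

$$\tfrac12I\preceq\mathbb E[ff^\top]\preceq2I,\qquad \dim f\le C\log n .$$

For $v$ orthogonal to the span, (5) gives $\|v\|_\Sigma^2\le4\epsilon\Lambda\|v\|^2$.

Define $\vartheta$ by $F\vartheta=\Pi\theta^*$. It lies in $\Theta=\{\vartheta':\|F\vartheta'\|\le1\}$, whose elements have norm at most $C$. With $W=sf/2$,

$$y=W^\top\vartheta+y^\circ+\zeta,\qquad y^\circ=\tfrac12x^\top(\theta_0^*+\theta_1^*)+\nu_d,\qquad \zeta=\tfrac s2\,x^\top(I-\Pi)\theta^*,\tag{6}$$

and $\mathbb E\zeta^2\le\epsilon\Lambda$. We will output $\hat\theta=F\hat\vartheta$ with $\hat\vartheta\in\Theta$. Its risk satisfies

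$$R(\hat\theta)\le4\|\hat\vartheta-\vartheta\|^2+8\epsilon\Lambda.\tag{7}$$

We also need the following consequence of the triangle inequality. Suppose that $G\succeq cI$ and $\|G\vartheta-g\|\le C\sqrt{\epsilon\Lambda}$. If $\hat\vartheta$ minimizes $\|\hat G\vartheta'-\hat g\|$ over $\vartheta'\in\Theta$, then

$$\|\hat\vartheta-\vartheta\|\le C\big(\|\hat G-G\|+\|\hat g-g\|+\sqrt{\epsilon\Lambda}\big).\tag{8}$$

## Appendix G. Proof of Theorem 5.1

### G.1 Reduction to Explained Variance

For a scalar function $v$ of one observation, let $v^\perp$ be its residual after $L^2$ projection onto the linear functions of $x$. Let $Q(v)=\mathbb Ev^2-\mathbb E(v^\perp)^2$. Put $G=\mathbb E[W^\perp W^{\perp\top}]$ and $g=\mathbb E[W^\perp y^\perp]$.

By overlap,

$$G\succeq\mathbb E\operatorname{Cov}(W\mid x)=\mathbb E[\pi(1-\pi)ff^\top]\succeq cI.$$

By (6), $g-G\vartheta=\mathbb E[W^\perp\zeta^\perp]$, which has norm at most $C\sqrt{\epsilon\Lambda}$. So (8) applies.

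By polarization, the entries of $G$ and $g$ are determined by $\mathbb Ev^2-Q(v)$ for $O(\log^2n)$ observable variables $v$. Each is a sum or difference of two coordinates of $(W,y)$, and satisfies $\mathbb Ev^4\le C_0^2$ for a known constant $C_0$. Sample means estimate $\mathbb Ev^2$ with mean squared error $O(1/n)$. By (7) and (8), it remains to estimate $Q=Q(v)$ with mean squared error $n^{-(1-\rho)^2+o(1)}$.

### G.2 Preconditioning

Since $\rho_n$ is bounded, $\Lambda=n^{o(1)}$. Let $z=(I+\hat S/\Lambda)^{-1/2}x/\sqrt\epsilon$, with covariance $\Omega$. Put $\phi(u)=u\Lambda/(u+\Lambda)$.

The matrix $\Omega$ has the same eigenvalues as $S^{1/2}(I+\hat S/\Lambda)^{-1}S^{1/2}$. So by (5), $\lambda_k=\mu_k(\Omega)$ satisfies

$$\frac{\phi(1+\bar t_k/A)}{1+\xi}\le\lambda_k\le\frac{\phi(1+A\bar t_k)}{1-\xi}.\tag{9}$$

Thus $\lambda_1\le2\Lambda$, and all but $O(\log n)$ eigenvalues are at most $4$. It follows that $\operatorname{tr}\Omega^2+\operatorname{tr}\Omega^4\le Cp$.

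Let $a=\mathbb E[zv]$ and $b=\Omega^{-1}a$. Then $Q=\|b\|_\Omega^2=\sum_k\alpha_k\le C_0$, where $\alpha_k$ is $\lambda_k$ times the square of the $k$th coordinate of $b$ in an eigenbasis of $\Omega$.

### G.3 Moment Estimates

Set

$$N=\lfloor n/\log n\rfloor,\qquad\Gamma=\sqrt{p/N},\qquad\eta=\frac1{N\Gamma},\qquad\psi(\lambda)=(1-\lambda)(1-\eta\lambda)^N .$$

On $[0,2\Lambda]$ we have $\eta\lambda\le1/2$ and $|\psi(\lambda)|\le\max\{1,\lambda e^{-\lambda/\Gamma}\}\le\Gamma$.

Start from $b_0=0$. One *round* consists of two stages, each using fresh observations:

1. take $N$ single-observation steps $b'\leftarrow b'-\eta z(z^\top b'-v)$;
2. subtract from $b'$ the average of $z(z^\top b'-v)$ over $N$ further observations.

Let $b_j$ be the result of $j$ rounds. Let $\hat a$ be the average of $zv$ over a separate batch of size $N$, and put $\hat m_j=\hat a^\top b_j$. We use $O(\ell)$ rounds, so the second half of the sample suffices.

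**Lemma G.1.** We have

$$\mathbb E\hat m_j=m_j(\lambda,\alpha):=\sum_k\alpha_k\big(1-\psi(\lambda_k)^j\big),\qquad \operatorname{Var}(\hat m_j)\le(C\Gamma)^{2j}\Lambda^4/N .$$

*Proof.* For an error $e=b'-b$, let $\mathcal E(e)=1+\|e\|_\Omega^2$. The gradient is $z(z^\top e-v^\perp)=\Omega e+\chi$, where $\chi$ is conditionally centered. By Cauchy–Schwarz and the fourth-moment bounds, $\operatorname{Cov}(\chi\mid e)\preceq C\mathcal E(e)\Omega$.

A single step multiplies the expectation of $\mathcal E$ by at most $1+C\eta^2\operatorname{tr}\Omega^2\le1+C/N$. The whole first stage therefore multiplies it by at most $C$.

Let $e_j=b_j-b$. Expanding one round gives $e_j=\psi(\Omega)e_{j-1}+\delta_j$, where $\delta_j$ is a sum of martingale differences. Conditionally on the earlier rounds,

$$\operatorname{Cov}(\delta_j)\preceq C\mathcal E(e_{j-1})\Big(N\eta^2(I-\Omega)^2\Omega+\frac\Omega N\Big)\preceq C\mathcal E(e_{j-1})\frac{\Omega+\Omega^3}N,$$

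because $N\eta^2=1/p\le1/N$. Multiplying by $\Omega$ and taking traces gives $\mathbb E\|\delta_j\|_\Omega^2\le C\Gamma^2\,\mathbb E\mathcal E(e_{j-1})$. Hence $\mathbb E\mathcal E(e_j)\le C(C\Gamma)^{2j}$.

Next,

$$e_j=-\psi(\Omega)^jb+\sum_{i=1}^j\psi(\Omega)^{j-i}\delta_i .$$

This gives the formula for the mean. The summands are uncorrelated, and $a^\top(\Omega+\Omega^3)a\le C\Lambda^4$. Therefore $\operatorname{Var}(a^\top b_j)\le(C\Gamma)^{2j}\Lambda^4/N$. Finally, $\operatorname{Var}(\hat a^\top b_j\mid b_j)\le C\mathcal E(e_j)/N$, and the law of total variance completes the proof. ∎

### G.4 Stability of the Moment Problem

Call $(\lambda,\alpha)$ *admissible* if $\lambda$ satisfies (9), $\alpha_k\ge0$ and $\sum_k\alpha_k\le C_0$. In this appendix, put

$$L=\log\Gamma,\qquad M=\ell-L=(1-\rho+o(1))\ell,\qquad \mathcal I=\{k:e^{-M}\le\bar t_k\le\Gamma\log^2n\}.$$

Then $|\mathcal I|=\tau\ell+O(\log\log n)$.

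**Lemma G.2.** Any two admissible pairs satisfy

$$\Big|\sum_k\alpha_k-\sum_k\alpha_k'\Big|\le n^{o(1)}e^{-\tau M^2}\Big(1+\sqrt n\sum_{j=1}^{2|\mathcal I|}\Gamma^{-j}\big|m_j(\lambda,\alpha)-m_j(\lambda',\alpha')\big|\Big).$$

*Proof.* We have $\xi=o(e^{-M})$ and $\Gamma\log^2n/\Lambda=o(\xi)$. So (9) has the following consequences for $\psi_k=\psi(\lambda_k)$.

- If $\bar t_k<e^{-M}$, then $|\psi_k|\le|\lambda_k-1|\le Ce^{-M}$.
- If $\bar t_k>\Gamma\log^2n$, then $\lambda_k\ge c\Gamma\log^2n$, and so $|\psi_k|\le2\Lambda e^{-c\log^2n}\le e^{-M}$.
- If $k\in\mathcal I$, then $c\bar t_k\le\lambda_k-1\le C\bar t_k$, and so $0\le-\psi_k\le\min\{\Gamma,C\bar t_k\}$. If also $\bar t_k\le\Gamma$, then $(1-\eta\lambda_k)^N\ge c$, and so $-\psi_k\ge c\bar t_k$.

The same holds for $\psi_k'=\psi(\lambda_k')$. Define the polynomial

$$P(u)=\prod_{k\in\mathcal I}\frac{(u-\psi_k)(u-\psi_k')}{(1-\psi_k)(1-\psi_k')}=\sum_{j=0}^{2|\mathcal I|}P_ju^j .$$

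It satisfies $P(1)=1$ and vanishes at $\psi_k,\psi'_k$ for $k\in\mathcal I$. All other $\psi_k,\psi_k'$ lie in $|u|\le Ce^{-M}$, where

$$|P(u)|\le C^{|\mathcal I|}\prod_{e^{-M}\le\bar t_k\le1}\bar t_k^2=n^{o(1)}e^{-\tau M^2}.$$

On the complex circle $|u|=\Gamma$,

$$|P(u)|\le(C\Gamma)^{2|\mathcal I|}\prod_{1<\bar t_k\le\Gamma}\bar t_k^{-2}=n^{o(1)}e^{2\tau\ell L-\tau L^2}=n^{1/2+o(1)}e^{-\tau M^2}.$$

The last step uses $2\ell L-L^2=\ell^2-M^2$ and $\tau\ell^2=\frac12\log n$. Cauchy's estimate gives $|P_j|\le\Gamma^{-j}n^{1/2+o(1)}e^{-\tau M^2}$.

Since $P(1)=1$,

$$\sum_k\alpha_k=\sum_{j\ge1}P_jm_j(\lambda,\alpha)+\sum_k\alpha_kP(\psi_k).$$

Subtracting the same identity for $(\lambda',\alpha')$ proves the lemma. ∎

### G.5 Final Step

The admissible set is compact. Choose $(\hat\lambda,\hat\alpha)$ in it to minimize

$$\sum_{j=1}^{2|\mathcal I|}\Gamma^{-j}\big|\hat m_j-m_j(\hat\lambda,\hat\alpha)\big|,$$

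and put $\hat Q=\sum_k\hat\alpha_k$.

By Lemma G.1, the value of this criterion at the true pair has root mean square at most $C^\ell\Lambda^2/\sqrt N=n^{-1/2+o(1)}$. The weighted distance between the fitted and true moments is at most twice that value. Lemma G.2 now gives

$$\mathbb E(\hat Q-Q)^2\le n^{o(1)}e^{-2\tau M^2}=n^{-(1-\rho)^2+o(1)}.\qquad∎$$

## Appendix H. Proof of Theorem 5.2

We use the decomposition (6). The noise $\nu_d$ is independent of $(x,d)$, so $\mathbb P(s=\pm1\mid f,y^\circ)\ge\varphi$. Let $\iota=n^{-1/4}$. By Chebyshev's inequality, $\mathbb P(|\zeta|>\iota)\le n^{-1/2+o(1)}$.

For $\vartheta'\in\Theta$, a half-space $\mathcal H$ and $u\in\mathbb R$, let $T_\pm(\vartheta',\mathcal H,u)$ be the empirical frequency of the event

$$\{s=\pm1,\ f\in\mathcal H,\ y-W^\top\vartheta'>u\}.$$

For fixed $s$, these events are intersections of two half-spaces in dimension $O(\log n)$. By Proposition A.2, with probability at least $1-1/n$ all the frequencies are within $n^{-1/3}$ of their probabilities. We work on this event, whose complement costs $O(1/n)$ in risk. Note that $n^{-1/3}+\mathbb P(|\zeta|>\iota)\le\iota/2$.

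Call $\vartheta'\in\Theta$ *feasible* if

$$T_+(\vartheta',\mathcal H,u-2\iota)\ge\varphi\,T_-(\vartheta',\mathcal H,u)-\iota\qquad\text{for all }\mathcal H,u.$$

Let $\hat\vartheta$ be a feasible point, or $0$ if there is none. Write $\Phi_{\mathcal H}(u)=\mathbb P(f\in\mathcal H,\ y^\circ>u)$.

**The true parameter is feasible.** This follows from

$$T_+(\vartheta,\mathcal H,u-2\iota)\ge\varphi\Phi_{\mathcal H}(u-\iota)-\iota/2,\qquad T_-(\vartheta,\mathcal H,u)\le\Phi_{\mathcal H}(u-\iota)+\iota/2 .$$

**Every feasible point is close to it.** Let $\vartheta'=\vartheta+\delta$ be feasible, with $\delta\ne0$. The variable $Y=f^\top\delta/2$ is centered, with $\mathbb EY^2\ge\|\delta\|^2/8$ and $\mathbb EY^4\le C\|\delta\|^4$. Hence $\mathbb EY_+=\mathbb E|Y|/2\ge c\|\delta\|$. By the Paley–Zygmund inequality, there is $\Delta\ge c\|\delta\|$ such that the half-space $\mathcal H=\{Y\ge\Delta\}$ has probability at least $c$.

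Since $y-W^\top\vartheta'=y^\circ+\zeta-sY$,

$$T_+(\vartheta',\mathcal H,u-2\iota)\le\Phi_{\mathcal H}(u+\Delta-3\iota)+\iota/2,\qquad T_-(\vartheta',\mathcal H,u)\ge\varphi\Phi_{\mathcal H}(u-\Delta+\iota)-\iota/2 .$$

If $\Delta<4\iota$, then $\|\delta\|\le Cn^{-1/4}$. Otherwise, feasibility and the monotonicity of $\Phi_{\mathcal H}$ give

$$\Phi_{\mathcal H}(u+\Delta)\ge\varphi^2\Phi_{\mathcal H}(u)-2\iota\qquad\text{for all }u.$$

Choose a constant $u_0$ with $\Phi_{\mathcal H}(u_0)\ge c$, and iterate $j=\lfloor\log n/(16\log(1/\varphi))\rfloor$ times. This yields

$$\mathbb P(y^\circ>u_0+j\Delta)\ge c\varphi^{2j}-3\iota\ge n^{-1/4}.$$

Since $y^\circ$ is sub-Gaussian with a constant parameter, $u_0+j\Delta\le C\sqrt{\log n}$. Therefore $\|\delta\|\le C/\sqrt{\log n}$, and (7) completes the proof. ∎

## Appendix I. Proof of Proposition 5.4

Suppose first that $\pi$ is known. The IPW outcome $\hat y=y\big(d/\pi(x)-(1-d)/(1-\pi(x))\big)$ has bounded fourth moment and satisfies $\mathbb E[\hat y\mid x]=x^\top\theta^*$. So (8) applies with $G=\mathbb E[ff^\top]$ and $g=\mathbb E[f\hat y]$. Sample means estimate both with mean squared error $O(\log^2n/n)$, and (7) gives the risk $n^{-1+o(1)}$.

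Suppose next that $\Sigma$ is known. The reduction in Appendix G.1 holds for every $p$. Following the moment approach of Dicker (2014), estimate $Q(v)$ by $\hat a_1^\top\Sigma^{-1}\hat a_2$, where $\hat a_1$ and $\hat a_2$ are averages of $xv$ over the last two quarters of the sample. This estimator is unbiased. Since $\operatorname{Cov}(\hat a_i)\preceq C\Sigma/n$, its variance is at most $C(1/n+p/n^2)$. Equations (7) and (8) then give the risk $n^{o(1)}p/n^2$. ∎
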